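# Quantum Control at the Boundary: exact control of circuits with bounded edge lengths in a time independent of their size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a free particle on a connected, locally finite metric graph, finite or infinite, with quasi-δ vertex conditions. The controls are the vertex phases, varied independently. We assume that the graph is not a single interval, that its edge lengths lie between two positive constants, and that the coupling constants are bounded relative to the degrees and take finitely many values at the leaves. Then any finite orthonormal family in $L^2$ can be steered exactly onto any other of the same size. The time needed depends only on the supremum $L$ of the edge lengths and on the couplings at the leaves. If there are no leaves, any time larger than $2L^2/\pi$ suffices, and the minimal time for a single state is $\tau_*L^2$, with $\tau_*$ a universal constant. The controls are continuous, and smooth except at the final time.

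## 1 Introduction

We prove that the vertex phases of a quantum circuit with bounded edge lengths control any finite number of states exactly and simultaneously, in a time that grows neither with the number of edges nor with the number of states.

Bounded control fields cannot give exact controllability on the unit sphere of an infinite-dimensional Hilbert space [6], and the theory has developed along two lines. The first establishes approximate controllability from conditions on a discrete spectrum [7, 8]. The second establishes exact controllability in spaces of more regular states [9], also for several states at once [10] and, recently, in small time for a class of states on the circle [11]. On compact graphs, exact results of this kind were obtained by Duca under spectral hypotheses [12]. On infinite graphs, Ammari and Duca treated localized and periodic states [13].

In quantum control at the boundary one varies the self-adjoint boundary conditions instead of applying a field. The loop was studied in [2]. Our starting point is Balmaseda's thesis [1], whose main theorem asserts approximate controllability of one state for the so-called simple quasi-δ systems on compact graphs. The closest later work is by Balmaseda, Lonigro and Pérez-Pardo [3], who drop simplicity and allow edges of higher dimension; see also [4] for point interactions. Lonigro [5] has characterized simultaneous approximate controllability for rank-one controls and pure point spectrum, and has shown that it fails in arbitrarily small time. All of these results are approximate, and their control time may depend on the states and on the accuracy.

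For the circuits of Definition 2.1, which include every finite connected graph except the interval, we prove the following.

* The closure of the reachable set at each time is described by a linear equation and a convex constraint (Theorem 4.4).
* If $L=\sup_e\ell_e<\infty$, finite orthonormal families are exactly controllable in a uniform time, which is at most $2L^2/\pi$ in the absence of leaves (Theorem 5.2). No spectral hypothesis is made, and the spectrum may be continuous.
* In the absence of leaves, the minimal time for one state is $\tau_*L^2$, whatever the topology (Theorem 5.4).

Unlike [1, 3], we vary the phases independently rather than along a one-parameter family, and we impose no bound on their derivatives. Example 5.7 shows that the restrictions on the controls in [1] cannot be kept for all graphs.

Several ideas are borrowed. Producing effective Hamiltonians by fast periodic driving is standard in physics [14]. Controlling a system by unloading it into a memory and loading it back was proposed for finite systems in [15]. Completing a contraction to an isometry by high-frequency terms is in the spirit of Nash [16]. The linear control arguments are classical [17], and the lower bound on $\tau_*$ is of Mandelstam–Tamm type [18], in the same vein as the speed limit in [5].

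Section 2 fixes the setting. Section 3 shows that fast phases can simulate a finite-dimensional memory attached to the circuit. Section 4 uses this memory to describe the reachable sets, and Section 5 contains the controllability theorems and examples.

## 2 Preliminaries

### 2.1 Quantum circuits

A vertex $v$ of degree $d_v$ is a *leaf* if $d_v=1$ and a *junction* if $d_v\ge2$.

**Definition 2.1.** A *circuit* is a connected metric graph $G$, with finitely or countably many edges, together with real couplings $\alpha_v$, such that:

1. all degrees are finite and there is at least one junction;
2. the edge lengths $\ell_e$ are finite and $\inf_e\ell_e>0$;
3. $\sup_v|\alpha_v|/d_v<\infty$, and $\alpha$ takes finitely many values on the leaves.

We put $L=\sup_e\ell_e\in(0,\infty]$.

Let $E_v$ be the set of half-edges at $v$; a loop contributes two. For $h\in E_v$, let $x_h$ be the distance from $v$ along $h$. We write $\psi(h)$ and $\partial\psi(h)$ for the value and the $x_h$-derivative of $\psi$ at $x_h=0$. We fix smooth cut-offs $\chi_h$, equal to $1$ near $x_h=0$ and supported in $x_h<\frac13\inf_e\ell_e$. Inner products are antilinear in the first argument.

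Given real phases $\theta=(\theta_h)$, the Hamiltonian $H(\theta,\alpha)$ acts as $\psi\mapsto-\psi''$ on those $\psi\in\bigoplus_eH^2(e)$ for which there are numbers $s_v$ with
$$e^{i\theta_h}\psi(h)=s_v\quad(h\in E_v),\qquad \sum_{h\in E_v}e^{i\theta_h}\partial\psi(h)=\alpha_vs_v.\tag{2.1}$$
It is self-adjoint [19, §1.4]. These are the quasi-δ conditions of [1], where $\alpha_v=d_v\tan(\delta/2)$. The couplings are fixed, and only the phases at the junctions are controlled.

Let $\mathcal D$ consist of the functions in $\bigoplus_eH^2(e)$ that are supported on finitely many edges, vanish near every junction and satisfy the conditions at the leaves. It is dense in $L^2(G)$ and lies in the domain of every $H(\theta,\alpha)$. We write $\mathcal P=\partial_t-i\partial_x^2$.

### 2.2 Time evolution

A *step control* is a piecewise constant $\theta(t)$ with finitely many non-zero components. Its propagator is a finite product of exponentials. A *smooth control* is a smooth $\theta(t)$ with finitely many non-zero components, which vanishes near both ends of its time interval.

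For smooth controls we use a localized form of the gauge transformation of [1]. Multiplication by $e^{i\Theta}$, with $\Theta=\sum_h\theta_h(t)\chi_h$, turns the Schrödinger equation into the one generated by $-(\partial_x-i\Theta_x)^2-\Theta_t$. Since $\Theta_x$ vanishes near the vertices, these operators are self-adjoint on the fixed domain of $H(0,\alpha)$. A self-adjoint family with a fixed domain, smooth in $t$ for the graph norm, has a unitary propagator that preserves the domain and gives $C^1$ solutions on it [20, Thm. X.70]. This defines $U(t,t')$.

For both kinds of control, and for $f\in\mathcal D$,
$$\frac d{dt}\langle f,U(t,t')\psi\rangle=i\langle f'',U(t,t')\psi\rangle,\qquad\text{hence}\qquad\|U(t,t')f-f\|\le|t-t'|\,\|f''\|.\tag{2.2}$$
Thus propagators over short intervals tend strongly to the identity, uniformly in the conditions at the junctions. Rounding off the jumps shows that the propagator of a step control is a strong limit of propagators of smooth controls with the same bounds on each $|\theta_h|$.

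**Lemma 2.2.** *Let $H(t)$, $t_0\le t\le t_1$, be Hamiltonians of the form (2.1) with fixed conditions at the leaves. Let $\Phi(t)\in\operatorname{dom}H(t)$, with $\Phi$ of class $C^1$ and $\Phi_{xx}$ continuous in $L^2$. Let $U_\pi$ be the propagator obtained by freezing $H(t)$ at the left endpoints of a partition $\pi$. Then*
$$\limsup_{\operatorname{mesh}\pi\to0}\|U_\pi\Phi(t_0)-\Phi(t_1)\|\le\int_{t_0}^{t_1}\|\mathcal P\Phi\|\,dt.$$

*Proof.* The set $\{\Phi_{xx}(t)\}$ is compact. By (2.2), uniformly in $t$,
$$e^{-i\tau H(t)}\Phi(t)=\Phi(t)+i\int_0^\tau e^{-irH(t)}\Phi_{xx}(t)\,dr=\Phi(t+\tau)-\tau\,\mathcal P\Phi(t)+o(\tau).$$
Sum over the partition, using unitarity. ∎

### 2.3 Controllability notions

An *$n$-frame* is a linear isometry $\Psi:\mathbb C^n\to L^2(G)$, that is, an orthonormal family of $n$ states. Maps from $\mathbb C^n$ carry the operator norm.

**Definition 2.3.** A circuit is *approximately controllable at time $T$* if, for every unit vector $\psi$, the vectors $U(T,0)\psi$ given by smooth controls are dense in the unit sphere.

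**Definition 2.4.** A control on $[0,T]$ is *admissible* if it is a concatenation of smooth controls on intervals $[t_j,t_{j+1}]$, with $t_j\uparrow T$, and every $\theta_h(t)$ tends to $0$ as $t\uparrow T$. It *steers $\Psi_0$ exactly to $\Psi_1$* if $\|U(t,0)\Psi_0-\Psi_1\|\to0$ as $t\uparrow T$.

Exact controllability in $L^2$ requires some loss of smoothness, because smooth controls preserve $\operatorname{dom}H(0,\alpha)$.

## 3 Effective vertex conditions

### 3.1 Reduction to a finite graph

Let $W$ be a finite non-empty set of junctions spanning a connected subgraph, and let $\Gamma$ be the union of the edges with an end in $W$. We require every junction outside $W$ to have a half-edge outside $\Gamma$. This is achieved, without changing $\Gamma$, by adding the offending junctions to $W$. Every finite set of junctions is contained in such a $W$.

We regard $\Gamma$ as a finite graph with set of junctions $W$. Each half-edge of $\Gamma$ at a junction of $G$ outside $W$ becomes a leaf with the Dirichlet condition. The resulting operators $H_\Gamma(\theta,\alpha)$ have compact resolvent, and Lemma 2.2 holds for them as well.

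**Lemma 3.1.** *The propagator of a step control on $\Gamma$ is a strong limit, on $L^2(\Gamma)$, of propagators of step controls on $G$ with the same duration and the same phases at $W$.*

*Proof.* It suffices to treat constant phases. Let $u$ run over the junctions outside $W$ that meet $\Gamma$. Split $E_u$ into the half-edges $E_u^{\rm in}$ in $\Gamma$ and the remaining ones $E_u^{\rm out}$, and put $\theta_h=-\kappa^2t$ on $E_u^{\rm out}$. If $H_\Gamma f=\lambda f$, set
$$\Phi=e^{-i\lambda t}\Big[f+\sum_uc_u\Big(\sum_{E_u^{\rm in}}\chi_h+e^{i\kappa^2t}\sum_{E_u^{\rm out}}\chi_he^{-\kappa x_h}\Big)\Big],\qquad c_u=\frac{\sum_{E_u^{\rm in}}\partial f(h)}{\alpha_u+\kappa|E_u^{\rm out}|}.$$
Then $\Phi$ satisfies (2.1) on $G$, and both $\Phi-e^{-i\lambda t}f$ and $\mathcal P\Phi$ are $O(\kappa^{-1})$ in $L^2$. Apply Lemma 2.2 and let $\kappa\to\infty$. Here, as below, the control does not depend on $f$, so one fine partition serves for any finite number of eigenfunctions. ∎

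### 3.2 Comparison of control systems

Let $\mathfrak F$ be a family of self-adjoint operators on $L^2(\Gamma)\oplus R$, with $\dim R<\infty$. For $T>0$, let $\mathcal S_T(\mathfrak F)$ be the strong closure of the products $e^{-it_rA_r}\cdots e^{-it_1A_1}$ with $A_i\in\mathfrak F$, $t_i>0$ and $\sum t_i=T$. Let $\mathcal W_T(\mathfrak F)$ be the weak operator closure of their compressions to $L^2(\Gamma)$.

**Lemma 3.2.** *Let $\mathfrak F'$ be a second family, on $L^2(\Gamma)\oplus R'$. Let $J_j(t):L^2(\Gamma)\oplus R'\to L^2(\Gamma)\oplus R$ be uniformly bounded linear maps, equal to the identity on $L^2(\Gamma)$. Assume that:*

1. *for $\xi\in R'$, the $L^2(\Gamma)$-component of $J_j(t)\xi$ tends weakly to $0$ as $j\to\infty$;*
2. *for $A\in\mathfrak F'$ and $t_0<t_1$ there are $U_j\in\mathcal S_{t_1-t_0}(\mathfrak F)$ such that*
$$U_jJ_j(t_0)f-J_j(t_1)e^{-i(t_1-t_0)A}f\to0$$
*for all $f$ in a set with dense span.*

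*Then $\mathcal W_T(\mathfrak F')\subset\mathcal W_T(\mathfrak F)$.*

*Proof.* The second hypothesis extends to all $f$ and can therefore be composed. So, for each product $V$ of exponentials from $\mathfrak F'$ of total duration $T$, there are $U_j\in\mathcal S_T(\mathfrak F)$ with $U_j\psi-J_j(T)V\psi\to0$ for $\psi\in L^2(\Gamma)$. By the first hypothesis, $\langle\varphi,U_j\psi\rangle\to\langle\varphi,V\psi\rangle$ for $\varphi\in L^2(\Gamma)$. ∎

Fix $\eta>0$. Starting from
$$\mathfrak F_0=\{H_\Gamma(\theta,\alpha):\max_h|\theta_h|<\eta\},$$
we shall pass to three richer families. The first two steps rest on the same construction.

### 3.3 A periodically driven vertex

Fix $v\in W$, $h\in E_v$ and $\nu\in\{0,1\}$, and write $d=d_v$. Constant background phases are allowed. We absorb them into the symbols $\psi(g)$, $\partial\psi(g)$ and $\chi_g$, so that they do not appear in (2.1). For large $\kappa$ put
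$$\sigma=\kappa^{-1/2},\qquad z=e^{i\kappa^2t}.$$
Give each $w\in W$ a constant coupling $a_w=-\nu d_w\kappa+o(\kappa)$. We drive $v$ by adding $\sigma\vartheta(z)$ to $\theta_h$ and replacing $a_v$ by $\alpha_v(z)=a_v+\kappa\sigma\varrho(z)$. Here $\vartheta$ and $\varrho$ are fixed real-valued combinations of $z$ and $\bar z$. Set $\zeta_h=e^{i\sigma\vartheta}$, and $\zeta_g=1$ for the other $g\in E_v$.

Fix an energy $\lambda\in\mathbb R$. For $F\in\mathbb C^{E_v}$ and $1\le m\le8$ put
$$Y_mF=\sum_{g\in E_v}F_g\,\chi_g\,e^{-\sqrt{m\kappa^2-\lambda}\,x_g}.$$
Let $Y_{-m}F$ be the solution of $-y''=m\kappa^2y$ on $\Gamma$ that has $y(g)=F_g$ for $g\in E_v$ and satisfies the conditions at all other vertices. Define $(M_mF)_g=-\partial(Y_mF)(g)$ for $0<|m|\le8$, and $M_m=0$ for the other integers $m$. These matrices are Hermitian by Green's formula. Let $\mathbf 1=(1,\dots,1)\in\mathbb C^{E_v}$.

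**Lemma 3.3.** *For every $k>0$ outside a discrete subset of $\mathbb R$, there is a sequence $\kappa\to\infty$, depending only on $k$ and the edge lengths, along which:*

1. *the maps $Y_{-m}:\mathbb C^{E_v}\to L^2(\Gamma)$ are well defined and uniformly bounded for large $\kappa$;*
2. *$\kappa^{-1}M_m$ has a limit $\mathsf M_m$, and $l_m=-\nu d+\langle\mathbf 1,\mathsf M_m\mathbf 1\rangle$, $|m|\le8$, vanishes exactly for $m=\nu$.*

*If $\nu=0$, then $k\mathsf M_{-1}$ is the matrix $M_{-1}$ computed at $\kappa=k$ with all couplings zero, the Dirichlet leaves being kept.*

*Proof.* For $0\le m\le8$ we have $\mathsf M_m=\sqrt m\,I$. For the index $-m$, write
$$y=A_ee^{i\sqrt m\kappa x}+B_ee^{i\sqrt m\kappa(\ell_e-x)}$$
on each edge, and divide the conditions involving derivatives by $\kappa$. Consider two square linear systems for $(A_e,B_e)$: one with the values at $v$ prescribed, and one with condition (2.1) at $v$ and coupling $a_v$. Their matrices depend continuously on the numbers $\xi_e=e^{i\sqrt m\kappa\ell_e}$ and on the couplings divided by $\kappa$.

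Replace the latter by their limits. Both determinants become polynomials in $\xi$. They do not vanish at $\xi=0$, where the systems split over the vertices and $i\sqrt m+\nu\ne0$. After substituting $\xi_e=e^{i\sqrt mk\ell_e}$ they are entire functions of $k$ with non-zero limits as $k\to+i\infty$. Choose $k>0$ away from their zeros.

By Dirichlet's simultaneous approximation theorem, there is a sequence $\kappa\to\infty$ with $e^{i\sqrt m\kappa\ell_e}\to e^{i\sqrt mk\ell_e}$ for all $e$ and $1\le m\le8$. Along it, both systems converge to invertible ones. The first gives assertion 1, the limits $\mathsf M_{-m}$ and the last statement. If $l_{-m}=0$, the limiting solution with $F=\mathbf 1$ would lie in the kernel of the second. ∎

From now on $\kappa$ runs along this sequence. Let $\Pi$ be the orthogonal projection of $L^2(S^1)$, with normalized measure, onto $\mathcal T=\operatorname{span}\{z^m:|m|\le8\}$. Let $M$ be the Fourier multiplier with symbol $M_m$. On $\mathcal T$ define the Hermitian operator
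$$\mathcal L_\lambda s=\Pi\Big(\alpha_v(z)s+\sum_{g,g'\in E_v}\zeta_gM^{gg'}(\bar\zeta_{g'}s)\Big).$$
The $m$-th Fourier coefficient of $\zeta_g$ is bounded by $(C\sigma)^{|m|}$. Hence
$$\kappa^{-1}\langle z^m,\mathcal L_\lambda z^{m'}\rangle=O(\sigma^{|m-m'|}),\qquad\kappa^{-1}\langle z^m,\mathcal L_\lambda z^m\rangle\to l_m.\tag{3.1}$$
So $\mathcal L_\lambda$ has one simple eigenvalue $\mu(\lambda)=o(\kappa)$, with unit eigenvector $s^*=z^\nu+O(\sigma)$. Its other eigenvalues have modulus at least $\kappa/C$. If $\mu(\lambda)\neq0$, then for a fixed function $f$,
$$s:=\mathcal L_\lambda^{-1}\Pi\sum_g\zeta_g\,\partial f(g)=\frac{\sum_g\langle s^*,\zeta_g\rangle\,\partial f(g)}{\mu(\lambda)}\,s^*+O(\kappa^{-1}).\tag{3.2}$$

**Lemma 3.4.** *Let $-f''=\lambda f$ on the edges of $\Gamma$. Suppose that some $\tilde f$, obtained by adding $o(1)$ multiples of the cut-offs at junctions other than $v$, satisfies the conditions at every vertex except $v$. Suppose that $s=\sum s_mz^m$ in (3.2) satisfies $\|s\|=O(\sigma^{-\nu})$ and $\langle\zeta_g,s\rangle\to f(g)$ for $g\in E_v$. Then there is a smooth $\Phi$ satisfying the driven vertex conditions such that, uniformly in $t$,*
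$$\|\mathcal P\Phi\|\to0,\qquad\|\Phi-e^{-i\lambda t}(f+zs_1Y_1\mathbf 1)\|\to0.$$

*Proof.* Let $S_p=\max_{|m-\nu|\ge p}|s_m|$. For $p\ge1$, the rows $|m-\nu|\ge p$ of the equation for $s$, together with (3.1), give
$$S_p\le C\Big(\sigma S_p+\sum_{q<p}\sigma^{p-q}S_q+\sigma^{p-\nu}\Big).$$
By induction, $S_p=O(\sigma^{p-\nu})$. The vectors $F_m=(\langle z^m,\bar\zeta_gs\rangle)_g$ therefore satisfy
$$|F_m|\le C\sigma^{-\nu}(C\sigma)^{|m-\nu|},\qquad m\in\mathbb Z.\tag{3.3}$$
The residual
$$\Delta=\alpha_v(z)s+\sum_{g,g'}\zeta_gM^{gg'}(\bar\zeta_{g'}s)-\sum_g\zeta_g\,\partial f(g)$$
has $\Pi\Delta=0$, and its Fourier coefficients obey (3.3) with an extra factor $\kappa$. Define
$$e^{i\lambda t}\Phi=\tilde f+\sum_g(F_{0,g}-f(g))\chi_g+\sum_{0<|m|\le8}z^mY_mF_m+\sum_{|m|>8}\sum_gz^mF_{m,g}\chi_g+\bar\zeta_h\Delta\,x_h\chi_h .$$
The right side has value $\bar\zeta_gs$ at $g\in E_v$, and the sum of its derivatives weighted by $\zeta_g$ is $\alpha_v(z)s$. Thus all vertex conditions hold exactly.

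By (3.3), the coefficients in the last two terms are $O(\kappa\sigma^7)$ in $C^1(S^1)$. A time derivative costs a factor $\kappa^2$, so these terms contribute $O(\kappa^3\sigma^7)=O(\sigma)$ to $\Phi$ and to $\mathcal P\Phi$.

For $m<0$ we have $\|Y_mF_m\|=O(\sigma)$, and $\mathcal P$ multiplies the corresponding term of $\Phi$ by $-i\lambda$. For $m>0$ the term solves the equation up to an exponentially small cut-off error. Since $\|Y_m\|=O(\sigma)$, it tends to $0$ for $m\ge2$, while $F_1=s_1\mathbf 1+O(1)$. Finally, $F_{0,g}=\langle\zeta_g,s\rangle\to f(g)$. ∎

### 3.4 Couplings, vertex modes and edge modes

The phases can first of all simulate attractive couplings. Let $\mathfrak F_1$ consist of the operators $H_\Gamma(\theta,\alpha')$ with $\max|\theta_h|<\eta$, with $\alpha'_w<\min(0,\alpha_w)$ for $w\in W$, and with unchanged conditions at the leaves.

**Proposition 3.5.** $\mathcal S_T(\mathfrak F_1)\subset\mathcal S_T(\mathfrak F_0)$.

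*Proof.* It suffices to change the coupling at one junction $v$, for arbitrary constant phases with $\max|\theta_h|<\eta$ and arbitrary couplings elsewhere, and then to iterate. Take $\nu=0$, $a_w=\alpha_w$, $\varrho=0$ and $\vartheta=\gamma(z+\bar z)$. If $e_h$ is the coordinate vector of $h$, then
$$\langle1,\mathcal L_\lambda1\rangle=\alpha_v+\gamma^2(\mathsf M_1^{hh}+\mathsf M_{-1}^{hh})+o(1),\qquad\langle z^{\pm1},\mathcal L_\lambda1\rangle=-i\gamma\kappa\sigma\langle\mathbf 1,\mathsf M_{\pm1}e_h\rangle+o(\kappa\sigma).$$
The rows $m\ne0$ of the eigenvalue equation give $s^*_m=-\langle z^m,\mathcal L_\lambda1\rangle/(\kappa l_m)+o(\sigma)$. The row $m=0$ then gives
$$\mu(\lambda)\to\alpha_v+\gamma^2\sum_{m=\pm1}\Big(\mathsf M_m^{hh}-\frac{|\langle\mathbf 1,\mathsf M_me_h\rangle|^2}{\langle\mathbf 1,\mathsf M_m\mathbf 1\rangle}\Big)=\alpha_v+\gamma^2\Big(1-\frac1d+\frac{q(k^2)}k\Big),\tag{3.4}$$
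where $q$ is defined as follows. Let $H^0\ge0$ be the operator with all couplings zero and the Dirichlet leaves kept. For real $\omega$ outside its spectrum, let $y_\omega$ solve $-y''=\omega y$ with $y_\omega-\chi_h\in\operatorname{dom}H^0$. Then $q(\omega)=-\partial y_\omega(h)$.

Since $d\ge2$, the functional $\varphi\mapsto\partial\varphi(h)$ is not zero on $\operatorname{dom}H^0$. It is continuous in the graph norm, so it is non-zero on some eigenfunction $\varphi$. The eigenvalue $\omega_*$ of $\varphi$ is positive, because the kernel of $H^0$ consists of edgewise constant functions. Green's formula gives
$$(\omega-\omega_*)\langle\varphi,y_\omega\rangle=-\overline{\partial\varphi(h)},\qquad q'(\omega)=-\|y_\omega\|^2.$$
Hence $q(\omega)\to-\infty$ as $\omega\uparrow\omega_*$. We may thus choose $k$ in Lemma 3.3 so that the last bracket in (3.4) is negative, and then $\gamma$ so that the limit is $\alpha'_v\ne0$.

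Let $f$ be an eigenfunction, with eigenvalue $\lambda$, of the operator with coupling $\alpha'_v$. By (3.2), $s$ tends to the constant $\sum_g\partial f(g)/\alpha'_v$, which is the common value of the $f(g)$. Lemma 3.4 gives $\Phi-e^{-i\lambda t}f\to0$ and $\mathcal P\Phi\to0$. The driven phases stay below $\eta$ for large $\kappa$, so Lemma 2.2 completes the proof. ∎

A strongly attractive junction carries a bound state, which we now treat as a separate degree of freedom. For $h\in E_v$, $c\in\mathbb R$ and $\beta\in\mathbb R^W$, define on $L^2(\Gamma)\oplus\mathbb C^W$
$$B(h,c,\beta)(\psi,b)=\big(-\psi'',\ (\beta_wb_w)_w-c\,\partial\psi(h)\,e_v\big),$$
where $e_v$ is the coordinate vector of $v$. The domain is given by the conditions at the leaves, by $\psi(h)=cb_v$, and by $\psi(g)=0$ for all other half-edges at $W$.

This is the operator of the closed form $\|\psi'\|^2+\sum\beta_w|b_w|^2$, plus the leaf terms, under the same constraints on the values. It is therefore self-adjoint with compact resolvent. For $c=0$ it equals $H^D\oplus\operatorname{diag}\beta$, where $H^D$ has Dirichlet conditions at $W$. Let $\mathfrak F_2$ be the family of all these operators.

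**Proposition 3.6.** $\mathcal W_T(\mathfrak F_2)\subset\mathcal W_T(\mathfrak F_1)$.

*Proof.* Take $\nu=1$, zero background phases, and a value of $k$ allowed by Lemma 3.3 for every $v\in W$. We apply Lemma 3.2 with
$$J(t)(\psi,b)=\psi+z\sum_{w\in W}b_w\sqrt{2\kappa/d_w}\sum_{g\in E_w}\chi_ge^{-\kappa x_g}.$$
Its first hypothesis is clear. By Lemma 2.2, it suffices to construct, for each $(f,b)$ in an eigenbasis of $B(h,c,\beta)$ with eigenvalue $\lambda$, a function $\Phi=e^{-i\lambda t}J(t)(f,b)+o(1)$ that satisfies the vertex conditions and has $\mathcal P\Phi\to0$.

We drive $v$ if $c\ne0$, and no vertex if $c=0$. At an undriven junction $w$ take $a_w=-d_w\sqrt{\kappa^2-\beta_w}$. For the eigenvector $(0,e_w)$ we use
$$\Phi=e^{-i\beta_wt}z\sqrt{2\kappa/d_w}\sum_{g\in E_w}\chi_ge^{-\sqrt{\kappa^2-\beta_w}\,x_g}.$$
The remaining eigenvectors can be chosen with $b_w=0$ at all undriven $w$. For them, the condition at $w$ is met by adding $a_w^{-1}\sum_{E_w}\partial f(g)$ times $\sum_{E_w}\chi_g$ to $f$. This settles the case $c=0$.

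Let $c\ne0$. The remaining eigenvectors satisfy $(\beta_v-\lambda)b_v=c\,\partial f(h)$. If $\lambda=\beta_v$, then $\beta_v$ is an eigenvalue of $H^D$ with the condition at $h$ changed to Neumann. Excluding these countably many values of $\beta_v$ does not change $\mathcal S_T(\mathfrak F_2)$, so we assume $\lambda\ne\beta_v$. Take
$$\gamma=c\sqrt{d/2},\qquad\vartheta=i\gamma(\bar z-z),\qquad\varrho=\gamma(z+\bar z).$$
Then $\bar\zeta_h=1+\sigma\gamma(\bar z-z)+O(\sigma^2)$. In $\langle1,\mathcal L_\lambda z\rangle$, the contribution $\kappa\sigma\gamma$ of $\varrho$ cancels the contribution $-\kappa\sigma\gamma$ of $M_1$, leaving $O(\kappa\sigma^2)$. The row $m=0$ of the eigenvalue equation gives $s_0^*=O(\sigma^2)$, and so
$$\langle\zeta_g,s^*\rangle=\sigma\gamma\,\delta_{gh}+O(\sigma^2).$$

Changing $a_v$ adds a multiple of the identity to $\mathcal L_\lambda$. Hence we can choose $a_v=-d\kappa+o(\kappa)$, independently of $\lambda$, so that $\mu(0)=d\beta_v/(2\kappa)$. The difference $\mathcal L_\lambda-\mathcal L_0$ has norm $O(\kappa^{-1})$, and its diagonal entry at $z$ is $-d\lambda/(2\kappa)+o(\kappa^{-1})$. First-order perturbation of a simple eigenvalue with a gap of order $\kappa$ gives
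$$\mu(\lambda)=\frac{d(\beta_v-\lambda)+o(1)}{2\kappa}.$$
Now (3.2) reads $s=(b_v+o(1))\sqrt{2\kappa/d}\;s^*+O(\kappa^{-1})$. Therefore $\langle\zeta_g,s\rangle\to cb_v\delta_{gh}=f(g)$, and Lemma 3.4 supplies $\Phi$. ∎

One mode per junction cannot store arbitrarily many states, so we add highly excited modes of the edges. Fix $n\ge1$ and let
$$R=\mathbb C^W\oplus\bigoplus_{e\subset\Gamma}\mathbb C^n.$$
Extend $B(h,c,\beta)$ by zero on the new summands, whose basis vectors we denote by $\epsilon_{e,r}$. Let $\mathfrak F_3$ consist of all operators $B(h,c,0)+X$ with $X$ Hermitian on $R$.

**Proposition 3.7.** $\mathcal W_T(\mathfrak F_3)\subset\mathcal W_T(\mathfrak F_2)$.

*Proof.* Suppose that a family contains $H^D\oplus tX$ for all real $t$. Since $e^{-i(\tau H^D\oplus X)}\to I\oplus e^{-iX}$ strongly as $\tau\to0$, its sets $\mathcal S_T$ are stable under multiplication by $I\oplus e^{-iX}$ on either side. We call such a factor a *kick*.

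Let $\mathfrak F'$ consist of the following operators, where $h\in E_v$ is an end of the edge $e$ and $v\in W$:

* (a) $B(h,c,\beta)+(2c^2/\ell_e)\sum_r|\epsilon_{e,r}\rangle\langle\epsilon_{e,r}|$;
* (b) $H^D\oplus\gamma\big(|e_v\rangle\langle\epsilon_{e,r}|+|\epsilon_{e,r}\rangle\langle e_v|\big)$, with $\gamma\in\mathbb R$.

The kicks given by (a) with $c=0$ and by (b) generate the unitary group of each plane $\operatorname{span}\{e_v,\epsilon_{e,r}\}$. As $\Gamma$ is connected, they generate the unitary group of $R$. Trotter's formula then gives $\mathcal S_T(\mathfrak F_3)\subset\mathcal S_T(\mathfrak F')$. It remains to compare $\mathfrak F'$ with $\mathfrak F_2$.

Let $\lambda_{e,m}$ and $\varphi_{e,m}$ be the eigenvalues and real normalized eigenfunctions of $H^D$ on $e$. Dropping $e$ and writing $p_m=\partial\varphi_m(h)$, the explicit trigonometric form of the eigenfunctions gives
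$$\sqrt{\lambda_{m+1}}-\sqrt{\lambda_m}\to\pi/\ell_e,\qquad p_m^2/\lambda_m\to2/\ell_e.\tag{3.5}$$
We apply Lemma 3.2 with $J_j(t)$ equal to the identity on $L^2(\Gamma)\oplus\mathbb C^W$ and
$$J_j(t)\epsilon_{e,r}=e^{-i\lambda_{e,j+r}t}\varphi_{e,j+r}.$$

By the Fredholm alternative, there is $u_m\perp\varphi_m$ on $e$ with $-u_m''-\lambda_mu_m=-p_m\varphi_m$ and $u_m(h)=1$, satisfying the condition of $H^D$ at the other end. Its coefficient along $\varphi_{m'}$ is $p_{m'}/(\lambda_{m'}-\lambda_m)$. Hence $\|u_m\|=O(1)$ by (3.5), and $\|u_m''\|=O(\lambda_m)$. By interpolation, $\partial u_m(h)=O(\lambda_m^{3/4})$. For $B=B(h,c,\beta)$ and scalars $\xi,b$,
$$(B-\lambda_m)(\xi\varphi_m+cbu_m,\ be_v)=\Big(-cp_mb\,\varphi_m,\ \big[(\beta_v-\lambda_m-c^2\partial u_m(h))b-cp_m\xi\big]e_v\Big).\tag{3.6}$$
We shall use that $\|e^{-itB}y-e^{-it\omega}y\|\le|t|\,\|(B-\omega)y\|$ for real $\omega$.

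For (a), take $U_j=e^{-i(t_1-t_0)B}$. Only the modes $\varphi_m$ of $e$ with $j<m\le j+n$ need checking. Put $\xi=1$ in (3.6) and choose $b$ to cancel the second component, so that $b=-cp_m\lambda_m^{-1}(1+o(1))$. The resulting vector is $(\varphi_m,0)+o(1)$, and its image under $B-\lambda_m-2c^2/\ell_e$ tends to zero, as required.

For (b), let $m=j+r$, $c=-\gamma/p_m$, $\beta_v=\lambda_m$, and $\beta_w=0$ for $w\neq v$. By (3.6),
$$(B-\lambda_m\mp\gamma)(\varphi_m\pm cu_m,\ \pm e_v)\to0.$$
For another index $m'\in(j,j+n]$, use (3.6) at $m'$ with $\xi=1$ and cancel the second component. By (3.5) this takes $b=O(\lambda_m^{-1/2})$, so the first component tends to $0$ too. For a fixed eigenfunction $\varphi$ of $H^D$, the error is $c\,\partial\varphi(h)\to0$. The modes of the other edges and junctions are exact eigenvectors.

Let $D(t)$ be the kick that multiplies $b_v$ by $e^{-i\lambda_mt}$. Then $U_j=D(t_1)^{-1}e^{-i(t_1-t_0)B}D(t_0)$ satisfies the hypothesis of Lemma 3.2. ∎

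## 4 Relaxed evolution

### 4.1 Relaxed paths

We now discard the conditions at the junctions and keep only a bound on the norm.

**Definition 4.1.** A *relaxed path* is a weakly continuous family of linear maps $K(t):\mathbb C^n\to L^2(G)$ such that $\|K(t)\|\le1$ and
$$\frac d{dt}\langle f,K(t)\xi\rangle=i\langle f'',K(t)\xi\rangle,\qquad f\in\mathcal D,\ \xi\in\mathbb C^n.\tag{4.1}$$

By (2.2), controlled trajectories of frames are relaxed paths. Relaxed paths can be concatenated, restricted to a set of edges, and reversed by $K(t)\mapsto\overline{K(T-t)}$.

To construct some, regard an edge between junctions as an interval of $\mathbb R$. Regard an edge ending in a leaf as an initial interval of the half-line, with the same Robin condition at $0$. Let $Z_e(t)$ be the compression to $L^2(e)$ of the Schrödinger group of this line or half-line, and let $Z(t)=\bigoplus_eZ_e(t)$. Then $Z$ is strongly continuous, $Z(-t)=Z(t)^*$, and $Z(t)X$ is a relaxed path whenever $\|X\|\le1$.

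**Lemma 4.2.** *Let $L<\infty$ and $s>0$.*

1. *Each $Z_e(s)$ is compact and $\|Z(s)\|<1$. Without leaves, $\|Z(s)\|^2\le L^2/(4\pi s)$.*
2. *Every $X:\mathbb C^n\to L^2(G)$ is joined to $0$ in time $s$ by a solution of (4.1) of norm at most $\|X\|(1-\|Z(s)\|^2)^{-1/2}$.*
3. *There is $T_0$, depending only on $L$ and the set of leaf couplings, such that any two contractions $\mathbb C^n\to L^2(G)$ are joined by a relaxed path in any time $T\ge T_0$. Without leaves one can take $T_0=2L^2/\pi$.*

*Proof.* 1. On the line, the kernel of the group is entire and has modulus $(4\pi s)^{-1/2}$ at real points. This gives compactness and the stated bound, through the Hilbert–Schmidt norm. It also shows that the solution $u(s)$ with datum $f\in L^2(e)$ is real analytic.

On the half-line with coupling $\alpha$, and for $f\in C_c^\infty(0,\ell_e)$, the function $u_x-\alpha u$ is the Dirichlet evolution of $f'-\alpha f$. Odd reflection and an integration by parts express it at time $s$ as the integral of $f$ against an entire kernel. The formula extends to $f\in L^2(e)$. So $u(s)$ is again analytic, and $Z_e(s)$ maps boundedly into $H^1(e)$ and is compact.

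If $\|Z_e(s)\|=1$, the norm would be attained, and a non-zero analytic function would vanish outside $e$. Hence $\|Z_e(s)\|<1$. This norm is non-decreasing in $\ell_e$, and there are finitely many leaf couplings. So $\|Z(s)\|$ is bounded by a number less than $1$ that depends only on $s$, $L$ and those couplings.

2. Put $A=(I-Z(s)^*Z(s))^{-1}X$ and $N(t)=Z(t)A-Z(t-s)Z(s)A$. Then $N(0)=X$ and $N(s)=0$. Moreover, $N(t)\xi$ is the restriction of a solution on the lines and half-lines whose squared norm is
$$\|A\xi\|^2-\|Z(s)A\xi\|^2=\langle A\xi,X\xi\rangle\le\frac{\|X\xi\|^2}{1-\|Z(s)\|^2}.$$

3. Choose $m$ with $\|Z(s)\|^{2m}\le1-\|Z(s)\|^2$. Follow $Z$ for a time $s$, restart $m-1$ times, and then use assertion 2. This joins any contraction to $0$ in time $(m+1)s$. Waiting at $0$ and reversing a second such path gives the claim with $T_0=2(m+1)s$. Without leaves, take $s=L^2/(2\pi)$ and $m=1$. ∎

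### 4.2 Approximation by controlled trajectories

The operators $B(h,c,\beta)$ allow a non-zero boundary value on only one half-edge. The next lemma shows that this is enough.

**Lemma 4.3.** *Let $K(t):\mathbb C^n\to L^2(\Gamma)$, $0\le t\le T$, be smooth in $t$ with values in $\bigoplus H^2(e)$, and let it satisfy $\mathcal PK=0$ and the conditions at the leaves. Then $K$ is a uniform limit in $L^2$ of solutions $\tilde K\in C^1(L^2)\cap C(\bigoplus H^2)$ of the same problem with the following property. The interval $[0,T]$ splits into finitely many intervals, on each of which $\tilde K(t)(h)$ vanishes for all but one of the half-edges $h$ at $W$.*

*Proof.* Assign to these half-edges disjoint closed arcs $I_h\subset S^1\setminus\{1\}$. For any $\delta>0$ there is $P_h\in C^\infty(S^1)$, supported in $I_h$, with
$$\hat P_h(0)=1,\qquad\sum_{r<0}r^2|\hat P_h(r)|<\delta.$$
Indeed, take a smooth $\chi$ supported in $I_h$ and equal to $1$ on a subarc. By Runge's theorem there is a polynomial $P$ with $P(0)=1$ that is arbitrarily small on a fixed complex neighbourhood of $\operatorname{supp}(1-\chi)$. By Cauchy's estimates, $\chi P-P$ is small in $C^4(S^1)$. Divide $\chi P$ by its mean.

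Let $\tilde K$ solve the equation with boundary values $P_h(e^{i\omega t})K(t)(h)$. Take its initial value within $\delta$ of $K(0)$ and in a finite span of eigenfunctions of $H^D$. The boundary values are smooth and vanish near $t=0$, so subtracting the corresponding multiples of $\chi_h$ shows that $\tilde K$ has the stated regularity. It has the required property because the arcs are disjoint.

On each edge, the coefficients of $D=\tilde K-K$ along the $\varphi_m$ satisfy
$$iD_m'=\lambda_mD_m-\sum_h\partial\varphi_m(h)\,D(h).$$
Expand $P_h-1$ in its Fourier series and integrate by parts once in Duhamel's formula. This gives
$$\|D(t)\|\le\delta+C_K\sum_h\sum_{r\ne0}|\hat P_h(r)|\,S_h(-r\omega),\qquad S_h(\lambda)^2=\sum_m\frac{\partial\varphi_m(h)^2}{(\lambda_m-\lambda)^2},$$
with $C_K$ independent of $P_h$ and $\omega$. By (3.5), $S_h(\lambda)\to0$ as $\lambda\to-\infty$. So the terms with $r>0$ tend to $0$ as $\omega\to\infty$.

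For $r<0$, let $\Sigma$ be the set of square roots of the positive eigenvalues of $H^D$. By (3.5), $S_h(k^2)\le C(1+\operatorname{dist}(k,\Sigma)^{-1})$ for $k\ge1$. The set $\Sigma$ has a bounded number of points per unit length. Hence, in any unit interval, the values of $\sqrt\omega$ with
$$\operatorname{dist}\big(\sqrt{|r|\omega},\Sigma\big)<c_0r^{-2}$$
have measure at most $Cc_0r^{-2}$. For a small $c_0$, depending only on $\Gamma$, there are arbitrarily large $\omega$ outside all these sets. For them $S_h(|r|\omega)\le Cr^2$, and the terms with $r<0$ sum to at most $C\delta$. ∎

**Theorem 4.4.** *Let $G$ be a circuit and let $K$ be a relaxed path on $[0,T]$ such that $K(0)$ is a frame. Let $Q$ be a bounded operator on $L^2(G)$ whose restriction to each $L^2(e)$ is compact. Let $W_0$ be a finite set of junctions and $\varepsilon,\eta>0$. Then there is a smooth control, with $|\theta_h|<\eta$ at $W_0$, such that*
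$$\|Q\,(U(T,0)K(0)-K(T))\|<\varepsilon.$$
*In particular, a frame $\Psi_1$ is a limit of frames $U(T,0)\Psi_0$ if and only if a relaxed path joins $\Psi_0$ to $\Psi_1$ in time $T$.*

*Proof.* Let $\delta>0$ be small. Choose $W\supset W_0$ as in Section 3.1, so large that restricting $K$ to the edges with no junction outside $W$ changes $K(0)$ and $K(T)$ by less than $\delta$. Extend the restricted path to negative times by $e^{-itH^D}$. Convolve it with a smooth probability density supported in $(0,\delta')$, and multiply it by $1-\delta$.

By (4.1), the result satisfies the hypotheses of Lemma 4.3. As $\delta'\to0$, the convolution converges in norm at $t=0$ and weakly at $t=T$, and $Q$ is compact on $L^2(\Gamma)$. Lemma 4.3 therefore gives $\tilde K$ with
$$\|\tilde K(t)\|\le1-\delta/2,\qquad\|\tilde K(0)-K(0)\|+\|Q(\tilde K(T)-K(T))\|\le C\delta,$$
where $C$ depends only on $\|Q\|$.

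We complete $\tilde K$ to an isometry. Define $b(t):\mathbb C^n\to\mathbb C^W$ by $b_v=c^{-1}\sum_{h\in E_v}\tilde K(h)$, with $c$ so large that $\tilde K^*\tilde K+b^*b<I$ on $[0,T]$. Let $Y(t):\mathbb C^n\to R$ have component $b$ in $\mathbb C^W$, component $(I-\tilde K^*\tilde K-b^*b)^{1/2}$ in one summand $\mathbb C^n$, and no others. Then $Y$ is injective and of class $C^1$, the map $\Xi=(\tilde K,Y)$ is an isometry, and $\|Y(0)\|\le C\sqrt\delta$.

On an interval where only $h$ has a non-zero boundary value, $\Xi$ takes values in the domain of $B=B(h,c,0)$, and
$$i\Xi'=B\,\Xi+(0,F)$$
with $F(t):\mathbb C^n\to R$ continuous. Differentiating $\Xi^*\Xi=I$ and using the symmetry of $B$ gives $Y^*F=F^*Y$. Put $Y^+=(Y^*Y)^{-1}Y^*$ and
$$X=FY^++(FY^+)^*-(Y^+)^*\,Y^*F\,Y^+.$$
Then $X(t)$ is Hermitian and $XY=F$, so $i\Xi'=(B+X(t))\Xi$.

Approximate $X$ uniformly by step functions and use Duhamel's formula. We obtain $V\in\mathcal W_T(\mathfrak F_3)$ with $\|V\tilde K(0)-\tilde K(T)\|\le C\sqrt\delta$. By Propositions 3.5–3.7, $V\in\mathcal W_T(\mathfrak F_0)$. Since $Q$ is compact on $L^2(\Gamma)$, some step control on $\Gamma$ with phases below $\eta$ has a propagator $U$ with $\|Q(U-V)\tilde K(0)\|<\delta$. Lemma 3.1 transfers it to $G$, and Section 2.2 makes it smooth. The total error is $O(\sqrt\delta)$.

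For the last statement, suppose that a relaxed path joins $\Psi_0$ to $\Psi_1$, and take $Q=\Psi_1\Psi_1^*$. As $U(T,0)\Psi_0$ is an isometry, $\|U(T,0)\Psi_0-\Psi_1\|^2\le2\varepsilon$. Conversely, by (2.2) the controlled trajectories are equicontinuous in the weak topology of the unit ball. The Arzelà–Ascoli theorem gives a limit, which is a relaxed path. ∎

## 5 Boundary driven dynamics

### 5.1 The controllability problem

Exact control follows by applying Theorem 4.4 on a sequence of shrinking intervals.

**Lemma 5.1.** *Let $L<\infty$ and $0<T'<T$. Suppose that the $n$-frame $\Psi_0$ is joined by relaxed paths, in time $T'$, to every contraction $\mathbb C^n\to L^2(G)$. Then $\Psi_0$ can be steered exactly to any $n$-frame $\Psi_1$ by an admissible control on $[0,T]$. Its phases can be taken arbitrarily small at any prescribed finite set of junctions.*

*Proof.* The relaxed path $\Lambda(t)=Z(t-T)\Psi_1$ is norm continuous, and $\|\Lambda(t)\|<1$ for $t<T$. Call a frame $\Psi$ *good at time $t$* if a relaxed path starts from $\Psi$ at time $t$ and coincides with $\Lambda$ on some interval $[t',T]$ with $t<t'<T$. By hypothesis, $\Psi_0$ is good at time $0$.

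Let $\Psi$ be good at time $t$, and choose $t''\in(t',T)$ with $T-t''<(T-t)/2$. Put
$$r=\frac{T-t''}3,\qquad\rho=1-\max_{[t'',t''+2r]}\|\Lambda\|>0,\qquad\delta=\frac\rho2\big(1-\|Z(r)\|^2\big)^{1/2}.$$
Choose $s\in(0,r)$ with $\|Z(s)\Lambda(t'')-\Lambda(t''+s)\|<\delta$. Theorem 4.4 with $Q=Z(s)$ gives a smooth control on $[t,t'']$ taking $\Psi$ to a frame $\Psi'$ with $\|Z(s)(\Psi'-\Lambda(t''))\|<\delta$.

The frame $\Psi'$ is good at time $t''$. Indeed, following $Z$ for a time $s$ leads from $\Psi'$ to $\Lambda(t''+s)+X$, with $\|X\|<2\delta$. By Lemma 4.2, a solution of (4.1) of norm at most $\rho$ joins $X$ to $0$ in time $r$. Adding it to $\Lambda$ gives a relaxed path that rejoins $\Lambda$ before time $T$.

Iterating, we obtain times $t_j\uparrow T$ at which the controlled frame $\Psi(t_j)$ is good. In the $j$-th step we require $|\theta_h|<\eta/j$ at a finite set $W_j$, where the $W_j$ contain the prescribed set and increase to the set of all junctions. The resulting control is admissible.

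By goodness, (4.1) and (2.2), for $f\in\mathcal D$ and $t_j\le t<T$,
$$|\langle f,(\Psi(t)-\Psi_1)\xi\rangle|\le2(T-t_j)\,\|f''\|\,|\xi|.$$
Hence $\Psi(t)\to\Psi_1$ weakly. Both are isometries on $\mathbb C^n$, so the convergence holds in norm. ∎

We can now state the main result.

**Theorem 5.2.** *Let $G$ be a circuit with $L<\infty$. There is $T_0$, depending only on $L$ and the set of leaf couplings, with the following property. For every $T>T_0$, every $n$ and all $n$-frames $\Psi_0,\Psi_1$, an admissible control on $[0,T]$ steers $\Psi_0$ exactly to $\Psi_1$.*

*If $G$ has no leaves, one can take $T_0=2L^2/\pi$. The phases can be taken arbitrarily small at any prescribed finite set of junctions, hence everywhere if $G$ is finite.*

*Proof.* Combine assertion 3 of Lemma 4.2 with Lemma 5.1, taking $T'=T_0$. ∎

**Corollary 5.3.** *If $G$ is a circuit with $L<\infty$ and $T\ge T_0$, the propagators $U(T,0)$ of smooth controls are strongly dense in the unitary group of $L^2(G)$.*

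*Proof.* By Lemma 4.2 and Theorem 4.4, every frame can be brought arbitrarily close to every other frame of the same size. ∎

### 5.2 The minimal time

Consider the inequality
$$\|p(0)\|+\|p(T)\|\le\int_0^T\|\mathcal Pp(t)\|\,dt\tag{5.1}$$
for finite sums $p=\sum a_i(t)f_i(x)$ with $a_i\in C^\infty[0,T]$. Let $\tau_*$ be the infimum of the $T$ for which it holds whenever the $f_i\in H^2(0,1)$ have compact support in $(0,1)$.

Since $|\frac d{dt}\|p\||\le\|\mathcal Pp\|$, the inequality then holds for every $T>\tau_*$. By scaling, the threshold on an interval of length $\ell$ is $\tau_*\ell^2$.

**Theorem 5.4.** *The constant $\tau_*$ satisfies $\frac3{4\sqrt2\,\pi}\le\tau_*\le\frac2\pi$. Moreover, for a circuit $G$:*

1. *If $T<\tau_*L^2$, then $G$ is neither approximately controllable at time $T$ nor exactly controllable at time $T$ by admissible controls. This covers every $T$ when $L=\infty$.*
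2. *If $G$ has no leaves and $T>\tau_*L^2$, any unit vector can be steered exactly to any other by an admissible control on $[0,T]$.*

*Proof.* For a relaxed path with $n=1$, and for $p$ with all $f_i\in\mathcal D$,
$$\langle p(T),K(T)\rangle-\langle p(0),K(0)\rangle=\int_0^T\langle\mathcal Pp,K\rangle\,dt.\tag{5.2}$$
Suppose that relaxed paths of duration $T$ lead from any unit vector arbitrarily close to any other. Taking $K(0)$ opposite to $p(0)$ and $K(T)$ nearly parallel to $p(T)$ yields (5.1) on every edge. Hence $T\ge\tau_*L^2$. This proves assertion 1, once we know that $\tau_*>0$. Applied to the unit loop, together with Lemma 4.2, it gives $\tau_*\le2/\pi$.

For the lower bound take $\varphi=\sqrt{8/3}\,\sin^2\pi x$, which is an $H^2$ limit of compactly supported functions. With $\lambda=\|\varphi'\|^2=4\pi^2/3$, the function $\varphi''+\lambda\varphi$ is orthogonal to $\varphi$ and has norm $\mu=4\sqrt2\,\pi^2/3$. For $p=r(t)e^{-i\lambda t}\varphi$ we get $\|\mathcal Pp\|^2=r'^2+\mu^2r^2$. If $\mu T<\pi$, the choice $r=1/\cos\mu(t-T/2)$ turns (5.1) into
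$$\frac2{\cos(\mu T/2)}\le2\tan(\mu T/2),$$
which is false. Hence $\tau_*\ge\pi/\mu$.

To prove assertion 2, it suffices by Lemma 5.1 to join any two vectors $\psi_0,\psi_1$ of norm at most $1$ by a relaxed path, in any time $T>\tau_*L^2$.

We first show that (5.1) holds on $G$ for $f_i\in\mathcal D$. Regard the finitely many non-zero components $p_e$ of $p$ as functions on $(0,L)$, extended by zero, and let $\mathcal V$ be their complex span. Put $w(t)=\|\mathcal Pp(t)\|+\delta$ with $\delta>0$, and define on $\mathcal V$
$$q(u)=\int_0^T\frac{\|\mathcal Pu\|^2}{w}\,dt,\qquad q_0(u)=\|u(0)\|^2,\qquad q_1(u)=\|u(T)\|^2.$$
The form $q$ is positive definite: if $\mathcal Pu=0$, then $u(0)=0$ by (5.1) on $(0,L)$, and $\|u(t)\|$ is constant. By the Toeplitz–Hausdorff theorem on the convexity of the numerical range, the set $\{q_0(u)+iq_1(u):q(u)=1\}$ is convex. So there is a single $u\in\mathcal V$ at which each of the three forms equals its sum over the $p_e$. Then
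$$\|p(0)\|+\|p(T)\|=\|u(0)\|+\|u(T)\|\le\int_0^T\|\mathcal Pu\|\le\Big(q(u)\int_0^Tw\Big)^{1/2}\le\int_0^Tw.$$
Letting $\delta\to0$ gives (5.1) on $G$.

The antilinear functional $\mathcal Pp\mapsto\langle p(T),\psi_1\rangle-\langle p(0),\psi_0\rangle$ is therefore well defined, with norm at most $1$, on a subspace of $L^1(0,T;L^2(G))$. By the Hahn–Banach theorem it is represented by some $K$ in the unit ball of $L^\infty(0,T;L^2(G))$. Taking $p=a(t)f$ shows that $\langle f,K\rangle$ agrees almost everywhere with a Lipschitz function that has derivative $i\langle f'',K\rangle$ and end values $\langle f,\psi_0\rangle$ and $\langle f,\psi_1\rangle$. As $\mathcal D$ is dense, $K$ has a weakly continuous representative. This is the required relaxed path. ∎

### 5.3 Examples

**Example 5.5.** The loop, the bouquets and the two other graphs treated in [1] have no leaves. On each of them, for all lengths and couplings, arbitrarily small phases control every finite frame exactly in any time $T>2L^2/\pi$. Equal lengths and multiple eigenvalues are allowed. △

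**Example 5.6.** Take the lattice $\mathbb Z^d$, or an infinite regular tree, with unit edges and $\alpha=0$. For $d=1$ the uncontrolled Hamiltonian is the Laplacian of the real line, which has no eigenvectors. In all these cases finite frames are exactly controllable in any time $T>2/\pi$, however far apart their supports lie. The minimal time for one state is $\tau_*$, the same as on the unit loop. △

**Example 5.7.** The controls in the main theorem of [1] are the vertex values of functions $A_e(t)x+b_e(t)$, where $b_e'$ does not depend on $e$ and the oriented sum of the $A_e$ vanishes at every vertex. On a finite tree, removing leaves one at a time gives $A=0$. The vertex conditions then do not change in time, so these controls cannot make a tree controllable. With independent phases, Theorem 5.2 applies to every finite tree with at least two edges. △

## 6 Conclusions

Rapidly oscillating phases can store part of a state at the junctions and in highly excited modes of the edges, and release it at any other junction. As a result, the closure of the reachable set is constrained only by the free equation on the edges, the conditions at the leaves and the bound on the norm. For circuits with bounded edge lengths this gives simultaneous exact controllability in a time independent of the number of edges.

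We have determined the minimal time only for one state on circuits without leaves, and $\tau_*$ is characterized by (5.1) rather than computed. The sharp time for several states or in the presence of leaves is left open. The proofs also give no estimate of the frequencies needed to reach a prescribed accuracy.
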